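# A representation game for distributed covariance sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rows of a matrix $A$ with $d$ columns are split among $s$ machines, and a coordinator must approximate $A^\top A$ in operator norm to within $\epsilon\|A\|_F^2$. We determine the randomized communication complexity of this problem, which was left open by Huang, Lin, Zhang and Zhang. It is $\Theta(d\sqrt{s}/\epsilon)$ bits when $(\epsilon d)^{-2}\le s\le\epsilon^{-2}$. We also determine it outside this range, up to an additive $O(s)$, and for errors measured against the tail of the spectrum. The upper bound uses one message per machine, and the lower bound allows arbitrary interaction. Both are phrased in terms of a game between a low-dimensional representation and an adversarial task, for which we construct a mixed strategy and a matching prior. For rows that arrive over time, we give a tracking algorithm whose cost grows as $\sqrt{s}$ instead of $s$, and prove that it is optimal up to logarithmic factors.

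## 1 Introduction

Data is often stored on many machines before anyone knows which linear model will be fitted to it. If $A$ is the data matrix, the squared loss of such a model has the form $\|Af\|_2^2$. An approximation of $A^\top A$ in operator norm, called a *covariance sketch*, therefore serves all these tasks at once. In this paper, we ask how many bits $s$ machines must communicate to produce one.

For error $\epsilon\|A\|_F^2$, merging local Frequent Directions sketches [2, 3] costs $O(sd/\epsilon)$ words, and row sampling [5] costs $O(s+d/\epsilon^2)$ words. Huang, Lin, Zhang and Zhang [4] proved that deterministic protocols need $\Omega(sd/\epsilon)$ bits when $d$ is large. They also gave a randomized protocol that uses $O(d\sqrt{s\log d}/\epsilon)$ words, and left open whether it is optimal. The randomized lower bounds known to us are $\Omega(d/\epsilon)$, from a single machine [3], and $\Omega(\min\{\sqrt s/\epsilon,\epsilon^{-2}\})$, from diagonal inputs [6]. Neither shows that the coefficient of $d$ must grow with $s$.

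The gap is wider when the sketch must be maintained as rows arrive. Ghashami, Phillips and Li [7] achieved this with $O(s/\epsilon)$ vectors for each doubling of $\|A\|_F^2$. For frequency counts, $O(\sqrt s/\epsilon)$ messages suffice [8], but they found that this protocol does not carry over to matrices.

We use the language of the representation game of Uzan and Weinberger [1]. One player reduces the dimension of the features, and an adversary then selects a task. A pure strategy keeps the leading eigenvectors, and so concentrates its regret on the next one. The optimal mixed strategy *equalizes* the regret over many tasks. It is certified by a least favorable prior that flattens the spectrum on an *effective dimension*. For a single learner the gain is modest, since doubling the dimension recovers it up to a factor of two. We consider a similar game with $s$ learners whose errors are added. There the gain is $\sqrt s$, provided that the error is equalized over all directions of the matrix space, and not only over the local eigenvectors.

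**Theoretical contribution.** We determine the communication complexity up to absolute constants and an additive $O(s)$ (Section 3). The lower bound shows that the factor $d\sqrt s$ is necessary. The upper bound improves that of [4] by $\sqrt{\log d}$ times the word length. For the guarantee relative to the best rank-$k$ approximation, we show that the additional term of $skd$ words in [4] is also necessary.

**Algorithmic contribution.** We show how to maintain a mixed representation online (Section 4). This yields a tracking algorithm that sends $O((\sqrt{s\log d}+\log d)/\epsilon)$ vectors for each doubling, and we prove a nearly matching lower bound.

**Related work.** Appendix A gives the origins of the quantization and lower-bound tools that we use.

## 2 Problem formulation

We write $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The eigenvalues of a positive semidefinite $M$ are $\lambda_1(M)\ge\dots\ge\lambda_d(M)$, and $\mathsf{tail}_k(M):=\sum_{j>k}\lambda_j(M)$. The base of $\log$ is $2$, the letters $c,C$ denote positive absolute constants, and $d\ge2$.

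Machine $i\in[s]$ holds a matrix $A_i$ with $d$ columns. Let $M_i:=A_i^\top A_i$ and $M:=\sum_iM_i$. In a *protocol*, the machines write bits on a common blackboard. Its content determines who writes next, when to stop, and the output $\hat M$. All maps are measurable, and the *cost* is the maximal number of bits written. This model includes protocols that pass messages through a coordinator. A protocol is *simultaneous* if each machine composes one message without reading the others.

A pure strategy is a deterministic protocol. A mixed strategy is a distribution over such protocols, that is, a protocol with public coins. The adversary chooses the inputs from a class $\mathcal M$, and chooses a task $f$ after $\hat M$ is announced. For symmetric $\hat M$ the payoff is
$$\max_{\|f\|_2\le1}\left|f^\top\hat Mf-f^\top Mf\right|=\|\hat M-M\|.$$
We allow non-symmetric outputs, since symmetrizing does not increase $\|\hat M-M\|$.

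Our goal is to find $\mathsf{bits}_{\mathsf{mix}}(\mathcal M,\epsilon)$, the least cost of a mixed strategy with $\mathbb P[\|\hat M-M\|\le\epsilon]\ge2/3$ for every input in $\mathcal M$. Lower bounds will come from the maximin problem, in which the inputs are drawn from a prior and the protocol is pure.

## 3 The one-shot setting

**Definition 1 (The input classes).** The *trace class* $\mathcal M_0$ consists of all inputs with $\operatorname{Tr}M\le1$. For $k\ge1$ and $\kappa\ge1$, the *tail class* $\mathcal M_{k,\kappa}$ consists of all inputs with $\mathsf{tail}_k(M)\le1$ and $\lambda_1(M)\le\kappa$.

Here $\log\kappa$ plays the role of a word length. Comment 1 below removes the normalization. Let
$$\bar s:=\min\{s,\epsilon^{-2}\},\qquad \Phi:=\bar s\,d^2\log\left(1+\frac{1}{\epsilon d\sqrt{\bar s}}\right).$$

**Theorem 2.** *For $\epsilon\le1/160$,*
$$c\,\Phi\le\mathsf{bits}_{\mathsf{mix}}(\mathcal M_0,\epsilon)\le C(\Phi+s).$$

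There are thus three regimes, and the additive $s$ is absorbed in the first two:
$$\Phi\asymp\begin{cases}sd^2\log\dfrac{2}{\epsilon d\sqrt s},& s\le(\epsilon d)^{-2},\\[2mm] d\sqrt s/\epsilon,&(\epsilon d)^{-2}\le s\le\epsilon^{-2},\\[1mm] d/\epsilon^2,& s\ge\epsilon^{-2}.\end{cases}$$

**Theorem 3.** *For $\epsilon\le1/160$, $1\le k\le d/2$ and $\kappa\ge(sk)^2$,*
$$\mathsf{bits}_{\mathsf{mix}}(\mathcal M_{k,\kappa},\epsilon)=\Theta\left(skd\log\frac\kappa\epsilon+\Phi\right).$$

The $(\epsilon,k)$-sketches of [4] have error $\epsilon\cdot\mathsf{tail}_k(M)/k$, and are computed there with $O(skd+kd\sqrt{s\log d}/\epsilon)$ words. With $\epsilon/k$ in place of $\epsilon$, Theorem 3 gives $\Theta(skd\log(\kappa/\epsilon)+kd\sqrt s/\epsilon)$ bits in the middle regime.

Both theorems follow from a pair of strategies, one for each player. For $\tau>0$, let
$$h_\tau(M):=\sum_{j=1}^d\log\left(1+\frac{\lambda_j^2(M)}{\tau^2}\right),$$
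and let $G\in\mathbb R^{d\times d}$ have independent standard normal entries.

**Proposition 4 (A mixed representation).** *For every $\tau>0$ there is a simultaneous protocol in which machine $i$ sends at most $C(1+d\,h_\tau(M_i))$ bits, $\mathbb E\hat M=M$, and every seminorm $\|\cdot\|_*$ satisfies*
$$\mathbb E\|\hat M-M\|_*\le\tau\sqrt{\frac{2\pi s}{d}}\cdot\mathbb E\|G\|_*.\tag{1}$$
*In particular, $\mathbb E\|\hat M-M\|\le6\tau\sqrt s$.*

**Proposition 5 (A prior for the adversary).** *Let $m\in[s]$, let $1\le\ell\le d/2$ be an integer, let $n:=\ell(d-\ell)$, and let $a,b>0$. Let $X_1,\dots,X_m$ be independent and uniform on $[-1,1]^{\ell\times(d-\ell)}$, and set*
$$A_i=[\,aI_\ell\quad bX_i\,]\ \text{ for } i\le m,\qquad A_i=0\ \text{ for } i>m.\tag{2}$$
*Assume that $\theta:=a^2b^2md/(24\epsilon^2)\ge2^8$. Any protocol with $\mathbb P[\|\hat M-M\|\le\epsilon]\ge1/2$ under this prior has cost at least $\frac14mn\log\theta$.*

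The proofs are in Appendix C, and their outline is as follows. Each machine first quantizes the eigenvectors whose eigenvalues exceed $\tau$. What remains is small in Frobenius norm, but it may point in the same direction on all machines. The machine therefore represents this remainder by random linear features, and sends one bit for each. This replaces it by a mean-zero error that is dominated by isotropic Gaussian noise.

For the lower bound, an off-diagonal block of $M$ equals $ab\sum_iX_i$. The $X_i$ remain independent given the blackboard. An entropy power inequality then shows that their sum cannot be located unless many bits were written. We add a few comments.

1. <u>Unknown scale:</u> The upper bounds use only $\sum_i\mathsf{tail}_k(M_i)\le1$ and $\max_i\lambda_1(M_i)\le\kappa$. In a preliminary round, each machine can report the binary exponents of its two quantities and receive a common scale. By (5) below, the error on arbitrary inputs is then $O(\epsilon)\cdot\max\{\mathsf{tail}_k(M),\lambda_1(M)/\kappa\}$. For $k=0$ this is $O(\epsilon)\|A\|_F^2$.

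2. <u>Size of the sketch:</u> Suppose that $\|\hat M-M\|\le\epsilon$. Symmetrize $\hat M$ and keep its eigenvalues above $2\epsilon$. The result is $B^\top B$, where $B$ has at most $k+1/\epsilon$ rows and $\|B^\top B-M\|\le3\epsilon$.

3. <u>The effective dimension:</u> In the middle regime, the prior is used with $\ell\asymp1/(\epsilon\sqrt s)$ and the representation with $\tau\asymp\epsilon/\sqrt s$. The adversary thus spreads each machine's share of the trace over as many directions as it can raise to the level $\tau$.

4. <u>Prior knowledge on the tasks:</u> If $f$ is restricted to the ellipsoid $f^\top S^{-1}f\le1$, as in [1], then (1) and Theorem 9 bound the expected payoff by $6\tau\sqrt{s\lambda_1(S)\operatorname{Tr}S/d}$. The machines need not know $S$.

5. <u>Finite precision:</u> The lower bounds do not rely on real-valued inputs. In (2), round $a$ and $b$ down to powers of two, and round the entries of $X_i$ toward zero on a dyadic grid of mesh at most $(12m\theta)^{-1/2}$. In the proof this changes $\theta$ by a constant factor. Hence, for $\epsilon$ below a smaller absolute constant, the bounds hold for entries of $O(\log(sd\kappa/\epsilon))$ bits.

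**Example 6.** Let every $M_i$ be the same diagonal matrix, with $\ell$ entries equal to $1/(s\ell)$ and the others zero. If every machine keeps the same $\ell/2$ eigenvectors, the error is $1/\ell$.

Suppose instead that each eigenvector is kept independently with probability $1/2$, and its eigenvalue is doubled. The error is then the largest of $\ell$ independent sums of random signs in absolute value. For large $s$ it has order $\sqrt{\log\ell}/(\ell\sqrt s)$. The logarithm is thus inherent in this way of mixing. Proposition 4 with $\tau=1/(s\ell)$ gives error $6/(\ell\sqrt s)$, using $O(d\ell)$ bits per machine.

## 4 An algorithm for distributed streams

**Definition 7 (The tracking setting).** Rows $a_1,a_2,\ldots\in\mathbb R^d$ arrive one at a time, each at one machine. The stream is fixed in advance, $\|a_j\|_2^2\ge1$, and $\sum_j\|a_j\|_2^2\le N$, where $N\ge2$. The machines exchange instantaneous, self-delimiting messages with a coordinator. A machine may send a message only upon receiving a row or a message. Let $M$ be the sum of $a_ja_j^\top$ over the rows seen so far. At each fixed time, the coordinator must hold $\hat M$ with
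$$\mathbb P\left[\|\hat M-M\|\le\epsilon\operatorname{Tr}M\right]\ge1-\delta.$$
The cost is the expected total communication on the worst stream.

The local eigenvectors rotate with every row, and a new mixed representation cannot be sent each time. Sampling rows avoids this, but its variance is large along the directions in which $M$ is large. We combine sampling with the identity
$$R-\lambda vv^\top=(I-vv^\top)R(I-vv^\top),\tag{3}$$
valid for symmetric $R$ with $Rv=\lambda v$ and $\|v\|_2=1$. When a machine reports an eigenvector, the coordinator projects that machine's earlier samples away from it. By (3), the samples remain an unbiased representation of the unreported part, and none has to be sent again.

All parties maintain a power of two $W$ with $W\le\operatorname{Tr}M<4W$, as described in Appendix D. Set
$$u:=\ln\frac{4d}{\delta},\qquad\Lambda:=4(\sqrt{su}+u),\qquad\tau:=\frac{\epsilon W}{\Lambda}.$$

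---

**Algorithm 1.** Tracking with a mixed representation.

Machine $i$ stores $R_i$. The coordinator stores $H,\hat R_1,\dots,\hat R_s$ and outputs $\hat M=H+\sum_i\hat R_i$. All matrices start at zero. When a row $a$ arrives at machine $i$:

1. Update $W$ and $\tau$ to account for $a$, and set $R_i\leftarrow R_i+aa^\top$.
2. With probability $p=\min\{1,\|a\|_2^2/\tau\}$, send $w=a/\sqrt p$. The coordinator sets $\hat R_i\leftarrow\hat R_i+ww^\top$.
3. While $R_i$ has an eigenvalue $\lambda>\tau$, with unit eigenvector $v$, send $w=\sqrt\lambda\,v$ and set $R_i\leftarrow R_i-ww^\top$. The coordinator sets $H\leftarrow H+ww^\top$ and $\hat R_i\leftarrow(I-vv^\top)\hat R_i(I-vv^\top)$.

---

**Theorem 8.** *Consider the tracking setting with $\epsilon,\delta\in(0,1)$, and let $K:=4\Lambda(1+\log N)/\epsilon$.*

- *Algorithm 1 meets the requirement. In expectation it sends at most*
$$2K=O\left(\frac{\sqrt{s\log(d/\delta)}+\log(d/\delta)}{\epsilon}\log N\right)$$
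*vectors, with $O(\log(dK/\delta))$ bits per coordinate, and $O(s\log N)$ further bits.*
- *If $\epsilon\le1/320$, $\delta\le1/3$ and $N\ge(sd)^2$, every tracking protocol costs at least $c\,\Phi\log N$ bits.*

For constant $\delta$ in the middle regime, the cost of tracking is therefore $(d\sqrt s/\epsilon)\log N$, up to factors polylogarithmic in $d$, $1/\epsilon$ and $\log N$.

## 5 Conclusion

We determined the randomized communication complexity of covariance sketching, using a mixed representation that equalizes the error and a prior that is flat on an effective dimension. We then showed that the saving of $\sqrt s$ persists when the data arrives over time. Two questions are not settled here: (1) Whether the logarithmic gap in Theorem 8 can be closed. (2) Whether the same tracking cost is possible when the stream depends on earlier outputs.

---

Appendix A reviews related work, and Appendix B states the results that we quote. Appendices C and D contain the proofs for Sections 3 and 4.

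## A Additional related work

**Randomized representations.** From [1] we take the language of the game, which is likewise solved there by an equalizing mixed strategy and a maximin certificate. No theorem of [1] is used in the proofs. Randomized linear approximation in Hilbert spaces was studied earlier by Novak [13]. The protocol of [4] samples local singular vectors, and the observation that independent local errors save a factor $\sqrt s$ for matrices is due to that work.

**Unbiased quantization.** Randomized rounding with variable-length integer codes follows [12]. Estimation from the signs of Gaussian measurements is standard in one-bit compressed sensing [9]. Correcting a biased compressor by an unbiased description of its residual appears in [10], and with one-bit Gaussian measurements in [11]. Proposition 4 combines these devices with a spectral allocation of the bits, and obtains an operator-norm bound with no logarithm.

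**Lower bounds and tracking.** The lower bounds for frequencies and range counts in [6, 14] reduce from approximating sums of independent inputs. We do the same, and (2) places about $\ell d$ such sums in only $\ell$ rows per machine. Reporting large local eigenvectors is the deterministic protocol of [7]. Combining samples with exact reports is the approach of [8] to frequencies. The projection of earlier samples is the step that we add.

## B Useful mathematical results

**Theorem 9** (Chevet–Gordon; see [15, Proposition 10.1]). *For fixed matrices $U,V$,*
$$\mathbb E\|UGV\|\le\|U\|\|V\|_F+\|U\|_F\|V\|.$$
*In particular, $\mathbb E\|G\|\le2\sqrt d$.*

**Theorem 10** (Symmetrization; see [16, Lemma 6.3]). *Let $Z_j$ be independent integrable random matrices, and let $\sigma_j$ be uniform signs, independent of each other and of the $Z_j$. For every seminorm,*
$$\mathbb E\Big\|\sum_j(Z_j-\mathbb EZ_j)\Big\|_*\le2\,\mathbb E\Big\|\sum_j\sigma_jZ_j\Big\|_*.$$

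**Theorem 11** (Bobkov–Chistyakov [17]). *If independent random vectors in $\mathbb R^n$ have bounded densities $g_1,\dots,g_m$, then the density $g$ of their sum satisfies*
$$\|g\|_\infty^{-2/n}\ge\frac1e\sum_{i=1}^m\|g_i\|_\infty^{-2/n}.$$

**Theorem 12** (Matrix Bernstein inequality [18]). *Let $Z_j$ be independent symmetric $d\times d$ matrices with $\mathbb EZ_j=0$, $\|Z_j\|\le\tau$ and $\|\sum_j\mathbb EZ_j^2\|\le\nu$. For $u>0$,*
$$\mathbb P\Big[\Big\|\sum_jZ_j\Big\|>\sqrt{2\nu u}+\tfrac23\tau u\Big]\le2de^{-u}.$$

We also use that a Euclidean ball of radius $\rho$ in $\mathbb R^n$ has volume at most $(2\pi e\rho^2/n)^{n/2}$.

## C The one-shot setting: proofs

### C.1 The minimax problem

*Proof of Proposition 4.* Write $M_i=\sum_j\lambda_jv_jv_j^\top$ for the eigenvalue decomposition at one machine. Let $h:=h_\tau(M_i)$, and let $\ell$ be the number of eigenvalues above $\tau$. An integer $z$ is sent by a self-delimiting code of at most $2\log(1+|z|)+2$ bits.

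<u>The leading directions:</u> For $j\le\ell$, let
$$q_j:=\lceil\lambda_j/\tau\rceil,\qquad x_j:=\lambda_jv_j/\tau,\qquad y_j:=q_jv_j.$$
Then $\lambda_jv_jv_j^\top=\tau x_jy_j^\top/q_j$, and both vectors have norm at most $q_j$. Round all their coordinates, independently and without bias, to neighboring points of $d^{-1/2}\mathbb Z$. This gives $\hat x_j$ and $\hat y_j$, each with mean squared error at most $1/4$. By independence,
$$\mathbb E\|\hat x_j\hat y_j^\top-x_jy_j^\top\|_F^2=\mathbb E\|\hat x_j\|_2^2\,\mathbb E\|\hat y_j\|_2^2-\|x_j\|_2^2\|y_j\|_2^2\le\frac{q_j^2}{2}+\frac1{16}\le q_j^2.$$

Let $Q:=\sum_{j\le\ell}\tau\hat x_j\hat y_j^\top/q_j$. The errors of its terms are independent and centered, so
$$\mathbb E\Big\|Q-\sum_{j\le\ell}\lambda_jv_jv_j^\top\Big\|_F^2\le\ell\tau^2.$$
The machine repeats the rounding locally until this squared distance is at most $2\ell\tau^2$. Each attempt succeeds with probability at least $1/2$. It then sends $\ell$ and the triples $(q_j,\sqrt d\,\hat x_j,\sqrt d\,\hat y_j)$.

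Each of these integer vectors has $\ell_1$ norm at most $d(q_j+1)$. By concavity it takes at most $d(2\log(q_j+2)+2)$ bits. Since $\lambda_j>\tau$, this is at most $Cd\log(1+\lambda_j^2/\tau^2)$. This part of the message thus has at most $C(1+dh)$ bits. Using $\min\{1,x\}\le\log(1+x)$, the remainder $R:=M_i-Q$ satisfies
$$\|R\|_F^2\le4\ell\tau^2+2\sum_{j>\ell}\lambda_j^2\le4\tau^2h.$$

<u>The remainder:</u> Let
$$r:=\max\left\{1,\left\lceil d\|R\|_F^2/\tau^2\right\rceil\right\}\le1+4dh,\qquad\rho:=\tau\sqrt{r/d}\ge\|R\|_F.$$
The public coins give each machine its own sequence $G_1,G_2,\ldots$ of independent copies of $G$, independent of the rounding. The machine draws independent signs $\eta_t$ of mean $\|R\|_F/\rho$. It sends $r$ and the bits
$$\beta_t:=\eta_t\operatorname{sign}\langle G_t,R\rangle,\qquad t\in[r],$$
where $\operatorname{sign}0:=1$.

Condition on $R$. The component of $G_t$ orthogonal to $R$ is centered and independent of $\beta_t$. Hence $\mathbb E[\beta_tG_t]=\sqrt{2/\pi}\,R/\rho$, and this also holds when $R=0$. Therefore
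$$\hat R:=\tau\sqrt{\frac{\pi}{2dr}}\sum_{t=1}^r\beta_tG_t$$
has mean $R$.

<u>The sum over machines:</u> Restoring the machine index, the output is $\hat M:=\sum_i(Q_i+\hat R_i)$, which is unbiased. Conditionally on all the $Q_i$,
$$\mathbb E\|\hat M-M\|_*\overset{(a)}{\le}2\,\mathbb E\Big\|\sum_{i=1}^s\tau\sqrt{\frac{\pi}{2dr_i}}\sum_{t=1}^{r_i}\sigma_{it}\beta_{it}G_{it}\Big\|_*\overset{(b)}{=}2\tau\sqrt{\frac{\pi s}{2d}}\,\mathbb E\|G\|_*.$$
Here $(a)$ is Theorem 10. For $(b)$, the products $\sigma_{it}\beta_{it}$ are independent uniform signs, independent of all the $G_{it}$. So the sum has independent normal entries of variance $\pi s\tau^2/(2d)$. This proves (1). The last claim follows from Theorem 9 and $2\sqrt{2\pi}<6$. ∎

*Proof of the upper bound in Theorem 2.* First let $s\le\epsilon^{-2}$, and apply Proposition 4 with $\tau=\epsilon/(18\sqrt s)$. By Markov's inequality, the error exceeds $\epsilon$ with probability at most $1/3$. Moreover,
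$$\sum_ih_\tau(M_i)\overset{(a)}{\le}2sd\log\left(1+\frac1{sd\tau}\right)\overset{(b)}{\le}36\,sd\log\left(1+\frac{1}{\epsilon d\sqrt s}\right).\tag{4}$$
Here $(a)$ uses $\log(1+x^2)\le2\log(1+x)$ and Jensen's inequality over the $sd$ local eigenvalues, whose sum is at most $1$. Step $(b)$ uses $\log(1+18x)\le18\log(1+x)$. The cost is thus at most $C(\Phi+s)$.

Now let $s>\epsilon^{-2}$, so that $\Phi\ge d/\epsilon^2$. Put $\mu:=400/\epsilon^2$. Machine $i$ is active with probability $p_i:=\min\{1,\mu\operatorname{Tr}M_i\}$, independently, and announces this with one bit. The active machines apply Proposition 4 to $M_i/p_i$, with $\tau=\epsilon/(120\sqrt\mu)$.

Let $M'$ be the sum of these matrices. Then
$$\mathbb E\|M'-M\|_F^2\le\sum_{i:\,0<p_i<1}\frac{(\operatorname{Tr}M_i)^2}{p_i}\le\frac1\mu.$$
The expected number of active machines is at most $\mu$. By Jensen's inequality,
$$\mathbb E\|\hat M-M\|\le\mu^{-1/2}+6\tau\sqrt\mu=\epsilon/10.$$
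Since $h_\tau(\cdot)\le3\operatorname{Tr}(\cdot)/\tau$ and $\mathbb E\operatorname{Tr}M'\le1$, the expected number of bits is at most $C(s+d/\epsilon^2)$. Stop the protocol at ten times this bound. The total failure probability is at most $1/5$. ∎

*Proof of the upper bound in Theorem 3.* By Fan's variational principle, $\mathsf{tail}_k(M)$ is the minimum of $\operatorname{Tr}(PM)$ over orthogonal projections $P$ of rank $d-k$. Together with $M_i\preceq M$, this gives
$$\sum_i\mathsf{tail}_k(M_i)\le\mathsf{tail}_k(M),\qquad\lambda_1(M_i)\le\lambda_1(M).\tag{5}$$

Apply Proposition 4 with $\tau=\epsilon/(18\sqrt s)$. The leading $k$ eigenvalues of all machines contribute at most $2sk\log(1+\kappa/\tau)$ to $\sum_ih_\tau(M_i)$. This is at most $Csk\log(\kappa/\epsilon)$, because $\sqrt s\le\kappa$.

The other eigenvalues have sum at most $1$, so they contribute at most the right-hand side of (4). Multiplied by $d$, this is $36\Phi$ if $s\le\epsilon^{-2}$. Otherwise it is at most $Cd\sqrt s/\epsilon\le Csd$, which the first term absorbs. ∎

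### C.2 The maximin problem

*Proof of Proposition 5.* By fixing the coins, we may assume that the protocol is deterministic. Let $L$ be its cost.

<u>Reduction to a sum:</u> The upper-right $\ell\times(d-\ell)$ block of $M$ is $abY$, where $Y:=\sum_{i\le m}X_i$. Write the same block of $\hat M$ as $ab\hat Y$. The block has $\ell$ rows and $\ell d\le2n$. Hence $\|\hat M-M\|\le\epsilon$ implies
$$\|\hat Y-Y\|_F^2\le\frac{\ell\epsilon^2}{a^2b^2}=\frac{\ell md}{24\theta}\le\frac{mn}{12\theta}.\tag{6}$$

<u>Conditioning on the blackboard:</u> There are at most $2^L$ transcripts. Each written bit restricts only the input of its writer. So the inputs that produce a transcript $t$ form a product $S_1\times\dots\times S_m$ of subsets of $[-1,1]^n$. Its probability is $p_t=2^{-mn}\prod_i\operatorname{vol}(S_i)$.

Suppose that $p_t>0$. Given $t$, the $X_i$ are independent and uniform on the $S_i$. The conditional density $g$ of $Y$ therefore satisfies
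$$\|g\|_\infty^{-2/n}\overset{(a)}{\ge}\frac1e\sum_{i=1}^m\operatorname{vol}(S_i)^{2/n}\overset{(b)}{\ge}\frac{4m}{e}\,p_t^{2/(mn)},$$
where $(a)$ is Theorem 11 and $(b)$ is the arithmetic–geometric mean inequality.

The transcript determines $\hat Y$, so (6) confines $Y$ to a fixed ball. The conditional probability of (6) is thus at most
$$\left(\frac{2\pi em}{12\theta}\right)^{n/2}\left(\frac e{4m}\right)^{n/2}p_t^{-1/m}\le\theta^{-n/2}p_t^{-1/m},$$
since $\pi e^2<24$. Averaging over $t$ and applying Hölder's inequality,
$$\frac12\le\theta^{-n/2}\sum_{t:\,p_t>0}p_t^{1-1/m}\le\theta^{-n/2}\,2^{L/m}.$$
Hence $L\ge m(\frac n2\log\theta-1)\ge\frac14mn\log\theta$, as $n\log\theta\ge8$. ∎

*Proof of the lower bound in Theorem 2.* Choose
$$m=\min\{s,\lfloor(160\epsilon)^{-2}\rfloor\},\quad x=\frac1{160\epsilon\sqrt m},\quad\ell=\lfloor\min\{x,d/2\}\rfloor,\quad a^2=\frac1{2m\ell},\quad b^2=\frac1{2m\ell d}.\tag{7}$$
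Then $c\bar s\le m\le\bar s$ and $x\ge\ell\ge1$. Every input (2) satisfies $\operatorname{Tr}M\le m\ell a^2+m\ell db^2=1$. Also,
$$\theta=\frac{1}{96m\ell^2\epsilon^2}\ge2^8\left(\frac x\ell\right)^2\ge1+\frac x\ell.$$
By Proposition 5, the cost is at least
$$\frac14mn\log\theta\ge\frac18md\cdot\ell\log\left(1+\frac x\ell\right)\overset{(a)}{\ge}c\,md^2\log\left(1+\frac xd\right)\overset{(b)}{\ge}c\,\Phi.\tag{8}$$
For $(a)$ there are two cases. If $x\le d/2$, then $\ell\log(1+x/\ell)\ge\ell\ge x/2$, whereas $d\log(1+x/d)\le2x$. If $x>d/2$, then $d/4\le\ell\le d$. Step $(b)$ follows from $m\ge c\bar s$, from $x\ge1/(160\epsilon\sqrt{\bar s})$, and from the concavity of $\log(1+\cdot)$. ∎

*Proof of the lower bound in Theorem 3.* Since $\mathcal M_0\subset\mathcal M_{k,\kappa}$, the cost is at least $c\,\Phi$. For the other term, take
$$m=s,\qquad\ell=k,\qquad a^2=\frac{\kappa}{2s},\qquad b^2=\frac1{2skd}.$$
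The upper-left block of $M$ is $(\kappa/2)I_k$, and the lower-right block has trace at most $1/2$. So $\mathsf{tail}_k(M)\le1/2$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks, and so $\lambda_1(M)\le\kappa$. Finally,
$$\theta=\frac{\kappa}{96sk\epsilon^2}\ge\frac{\sqrt\kappa}{96\epsilon^2}\ge\max\left\{2^8,\sqrt{\kappa/\epsilon}\right\}.$$
Proposition 5 gives a cost of at least $\frac1{16}skd\log(\kappa/\epsilon)$. The larger of the two lower bounds is at least half their sum. ∎

## D The tracking setting: proofs

*Proof of Theorem 8.*

<u>Maintaining the scale:</u> Let $T_i$ be the total squared norm of the rows received by machine $i$. The machine reports its first row's arrival, and reports each increase of $\lfloor\log T_i\rfloor$ in unary. The coordinator lets $W$ be the largest power of two not exceeding $\sum_{i:T_i>0}2^{\lfloor\log T_i\rfloor}$. It broadcasts each increase of $\log W$ in unary. Then $W\le\operatorname{Tr}M<4W$, and $W$ is non-decreasing and takes at most $1+\log N$ values. This costs $O(s\log N)$ bits.

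<u>The number of vectors:</u> Consider the period in which $W$ has a given value. The expected number of vectors sent in Step 2 is at most $4W/\tau=4\Lambda/\epsilon$. Each vector sent in Step 3 removes more than $\tau$ from $\sum_i\operatorname{Tr}R_i$, and less than $4W$ has ever been added to this sum. So Step 3 also sends at most $4\Lambda/\epsilon$ vectors. In total, Step 2 sends at most $K$ vectors in expectation, and Step 3 always sends at most $K$.

<u>The error with exact messages:</u> Fix a time. The matrices $R_i$ and $H$ and the probabilities in Step 2 do not depend on the coins. Moreover, $M=H+\sum_iR_i$, and $0\preceq R_i\preceq\tau I$ because $\tau$ never decreases.

Let $z_j$ be the image of the row $a_j$ under the projections $I-vv^\top$ made at its machine since it arrived, applied in order. Let $p_j$ be its sampling probability, and let $\xi_j$ indicate that it was sent. By (3) and induction,
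$$\sum_iR_i=\sum_jz_jz_j^\top,\qquad\sum_i\hat R_i=\sum_j\frac{\xi_j}{p_j}z_jz_j^\top.$$
So $\hat M-M=\sum_jZ_j$, where the $Z_j:=(\xi_j/p_j-1)z_jz_j^\top$ are independent and centered.

If $p_j=1$ then $Z_j=0$. Otherwise $\|z_j\|_2^2/p_j\le\|a_j\|_2^2/p_j\le\tau$. Hence $\|Z_j\|\le\tau$, and
$$\sum_j\mathbb EZ_j^2=\sum_j\left(\frac1{p_j}-1\right)\|z_j\|_2^2\,z_jz_j^\top\preceq\tau\sum_iR_i\preceq s\tau^2I.$$
By Theorem 12, with probability at least $1-\delta/2$,
$$\|\hat M-M\|\le2\tau(\sqrt{su}+u)=\frac{\epsilon W}{2}\le\frac\epsilon2\operatorname{Tr}M.$$

<u>Rounding the messages:</u> Every transmitted vector satisfies $\tau\le\|w\|_2^2\le4W$ when it is sent. Let $\eta:=\epsilon\delta/(24(K+1))$, and round $w$ to a grid of mesh $\eta\sqrt{\tau/d}$. This takes $O(\log(dK/\delta))$ bits per coordinate and moves $w$ by at most $\eta\|w\|_2$. The machines still update $R_i$ with the exact vectors.

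Each projection used by the coordinator changes by at most $\eta$ in norm. After at most $K$ projections, a stored vector has therefore changed by at most $(K+1)\eta\|w\|_2$. Its outer product has changed by at most $3(K+1)\eta\|w\|_2^2$.

The expected sum of $\|w\|_2^2$ over all vectors sent so far is at most $2\operatorname{Tr}M$. So the expected change in $\hat M$ is at most $\frac{\epsilon\delta}4\operatorname{Tr}M$ in norm. It exceeds $\frac\epsilon2\operatorname{Tr}M$ with probability at most $\delta/2$. This proves the first claim.

<u>The lower bound:</u> Take the parameters (7), with $2\epsilon$ in place of $\epsilon$. The stream has $J:=\lfloor\frac12\log N\rfloor$ phases. In phase $j$, an independent copy of the input (2) is multiplied by $\gamma_j:=\sqrt{2^jm\ell}$, and its $m\ell$ rows arrive in a fixed order. Every row has squared norm at least $1$. After phase $j$,
$$\operatorname{Tr}M\le2\gamma_j^2\le2^Jsd\le N,$$
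so the stream is admissible.

Let a tracking protocol have cost $L$. In some phase $j$, its expected communication is at most $L/J$. We build a one-shot protocol for the prior (2) from this phase. The earlier phases are generated from public coins and simulated without communication. Phase $j$ is simulated on the blackboard, and is stopped if it would use more than $6L/J$ bits.

The actions of the coordinator are determined by the blackboard and the coins. Whether a machine responds to a row or to a message is recorded by one extra bit. The one-shot cost is thus at most $12L/J+m\ell$.

Subtract the contribution of the earlier phases from the final estimate, and divide by $\gamma_j^2$. The result has error at most $2\epsilon$ with probability at least $2/3-1/6=1/2$. By Proposition 5,
$$\frac{12L}{J}+m\ell\ge\frac14mn\log\theta.$$
The right-hand side is at least $2m\ell$. By (8) it is also at least $c\,\Phi$, since doubling $\epsilon$ changes $\Phi$ by at most a constant factor. Hence $L\ge c\,\Phi J\ge c\,\Phi\log N$. ∎
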